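# Control Variates Symmetrize Noise: The Round Complexity of Client-Side Normalization in Asynchronous Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In the asynchronous method AdaMasFL, each client normalizes a noisy momentum direction before the server averages it. The published guarantee has linear speedup in the number of clients, but no number of clients takes it below $\epsilon^{-3}$ rounds. We ask whether this limit is real. For one local step, we prove that the best tuning needs $\Theta(L\Delta\epsilon^{-2}(H+\sigma/\epsilon))$ rounds when clients are plentiful, where $H-1$ is the maximum delay. We then show that the unchanged algorithm passes this limit when the sample losses are smooth. Its control variates symmetrize the noise, so the average of the normalized directions approximates the gradient of an energy distance. The round complexity becomes
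$$\widetilde\Theta\Big(L\Delta\epsilon^{-2}\big(H+H^{1/3}(\sigma/\epsilon)^{2/3}\big)\Big),$$
and a tuning-free schedule attains the exponent $8/3$. A second local step destroys the symmetry and restores an error floor, even for additive noise in one dimension. The upper bounds allow arbitrary data heterogeneity.

## 1. Introduction

Asynchronous federated learning must cope with stale updates, heterogeneous data and unknown problem constants. AdaMasFL (Yan et al., 2025a) handles these together by combining momentum, control variates and normalized local steps. With $S$ participating clients, $K$ local steps and $T$ rounds, its bound on the average gradient norm includes the terms
$$\frac{\Delta+L+\sigma}{(SKT)^{1/4}}+\sigma\sqrt{\frac{SK}{T}}. \tag{1}$$

The first term gives linear speedup. The second equals $\beta\sigma$, where $\beta=\sqrt{SK/T}$ is the momentum parameter. It appears because a client normalizes before its noise has been averaged with that of other clients. Even at the best value of $SK$, expression (1) has order $T^{-1/3}$. This raises two questions:

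*(i) With any number of clients and the best hyperparameters, how many rounds does client-side normalization need?*

*(ii) The control variates were introduced to remove heterogeneity. Do they also act on the bias caused by normalization?*

### 1.1. Main Contributions

- **The limit is real under the original assumptions.** We prove an error floor of order $\beta\sigma$ for every $K$. For $K=1$, we determine the many-client round complexity over all tunings, up to absolute constants.
- **Smooth sample losses change the exponent.** For $K=1$, the floor disappears. We prove upper and lower bounds of order $H\epsilon^{-2}+H^{1/3}\epsilon^{-8/3}$. They match in $L,\Delta,\sigma,H$ and $\epsilon$ up to a squared logarithm.
- **Local steps undo the gain.** For $K\ge2$, the floor persists for smooth sample losses at every local stepsize. If the local steps are short, every tuning again needs order $\epsilon^{-3}$ rounds.

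### 1.2. Related Work

AdaMasFL and its synchronous predecessor PAdaMFed (Yan et al., 2025b) combine normalized momentum (Cutkosky & Mehta, 2020) with SCAFFOLD control variates (Karimireddy et al., 2020; Cheng et al., 2024). Pan et al. (2026) obtain $\epsilon^{-2}$ rounds without tuning by using a different, clipped method. Hübler et al. (2025) prove algorithm-specific lower bounds for minibatch normalized SGD. We know of no earlier tight round complexity for AdaMasFL itself.

Symmetric noise is known to help sign methods (Bernstein et al., 2018). Closest to our mechanism, Armacki et al. (2025) deliberately symmetrize the noise in nonlinear SGD by subtracting an independent stochastic gradient. We observe that AdaMasFL already does this approximately, and we determine what it gains in the presence of momentum and delays.

Our analysis uses the Hamiltonian view of nonlinear momentum (Chen et al., 2024) and the Fourier form of the energy distance (Székely & Rizzo, 2013). Our hard instances use smooth interpolation (Taylor et al., 2017; Drori & Shamir, 2020) and intransitive random variables (Steinhaus & Trybuła, 1959).

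## 2. Problem Setup

We minimize $f=\frac1N\sum_{i=1}^N f_i$ on $\mathbb R^d$, where $f_i(\theta)=\mathbb E_{\xi\sim\mathcal D_i}F(\theta;\xi)$.

**Assumption 2.1 (Smoothness).** Each $\nabla f_i$ is $L$-Lipschitz, and $f(\theta^0)-\inf f\le\Delta$.

**Assumption 2.2 (Stochastic Gradient).** For $\xi\sim\mathcal D_i$, the vector $\nabla F(\theta;\xi)$ has mean $\nabla f_i(\theta)$ and variance at most $\sigma^2$.

**Assumption 2.3 (Bounded Delay).** The delays $0\le\tau_i^t\le\min\{t,\tau_{\max}\}$ are fixed in advance. We write $H=\tau_{\max}+1$.

Section 4 adds a standard condition, used for example by Cheng et al. (2024).

**Assumption 2.4 (Sample Smoothness).** Each $\nabla F(\cdot\,;\xi)$ is $L$-Lipschitz.

**The algorithm.** Let $u(x)=x/\|x\|$, with $u(0)=0$, and let $0<\beta\le1$. Initially, $\tilde c_i^0=c_i^0$ is an average of $K$ stochastic gradients at $\theta^0$. Throughout, $c^t=\frac1N\sum_i c_i^t$, and $g^0=c^0$.

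For round $t$, client $i$ sets $r=t-\tau_i^t$ and $\theta_i^{t,0}=\theta^r$. For $0\le k<K$, it computes
$$g_i^{t,k}=\beta\big(\nabla F(\theta_i^{t,k};\xi_i^{t,k})-\tilde c_i^t+c^r\big)+(1-\beta)g^r,\qquad \theta_i^{t,k+1}=\theta_i^{t,k}-\eta\,u(g_i^{t,k}).$$
Its report $\tilde c_i^{t+1}$ is the average of these $K$ stochastic gradients.

The server draws a uniform set $\mathcal S_t$ of $S$ clients. It sets $c_i^{t+1}=\tilde c_i^{t+1}$ on $\mathcal S_t$ and $c_i^{t+1}=c_i^t$ elsewhere. Then
$$d^t=\frac1{SK}\sum_{i\in\mathcal S_t,\,k}u(g_i^{t,k}),\qquad \theta^{t+1}=\theta^t-\gamma d^t,$$
$$v^t=c^t+\frac1S\sum_{i\in\mathcal S_t}(c_i^{t+1}-c_i^t),\qquad g^{t+1}=(1-\beta)g^t+\beta v^t.$$
As in the analysis of Yan et al. (2025a), every report uses fresh samples. All samples and client sets are independent. When $K=1$, $\eta$ plays no role.

**Complexity.** Put $h^t=\nabla f(\theta^t)$ and
$$\mathcal G_T=\frac1T\sum_{t=0}^{T-1}\mathbb E\|h^t\|,\qquad M=\frac{L\Delta}{\epsilon^2},\qquad \rho=\frac\sigma\epsilon.$$
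The *round complexity* of a class of instances is the least $T$ for which some hyperparameters give $\mathcal G_T\le\epsilon$ on the whole class, in every dimension, with $S=N$. The hyperparameters may depend on $L,\Delta,\sigma,H,N$ and $\epsilon$.

All complexity statements assume $M\ge M_0$, an absolute constant, and $1\le\rho\le M$. For $\sigma>0$, both conditions hold for all small $\epsilon$. The symbols $\lesssim$, $\gtrsim$, $c$ and $C$ involve only absolute constants.

## 3. The Limit of Client-Side Normalization

### 3.1. Mechanism

Let $q^t=c^t+(1-\beta)g^t/\beta$, so that $\beta q^t$ is the vector broadcast by the server. For $K=1$, client $i$ normalizes
$$x_i^t=q^{t-\tau_i^t}+\tilde c_i^{t+1}-\tilde c_i^t. \tag{2}$$

If the gradient is much smaller than $\beta\sigma$, the difference of two successive noises can dominate (2). This difference has mean zero, but its sign need not. Consider the dice
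$$\{2,4,9\},\qquad\{1,6,8\},\qquad\{3,5,7\}. \tag{3}$$
All have mean $5$, and each beats the next, cyclically, with probability $5/9$. Noise that cycles through these dice pushes the model steadily uphill. Averaging over clients does not remove this bias.

### 3.2. Theoretical Analysis

The following two theorems are proved in Appendix B.

**Theorem 3.1.** *Let $S=N$, $NK\beta\ge C$ and $T\ge\max\{C,\beta^{-2}\}$. For all $\gamma$ and $\eta$, some delay-free instance satisfying Assumptions 2.1–2.3 has*
$$\mathcal G_T\ge c\min\{\beta\sigma,\sqrt{L\Delta}\}.$$
*If $K\ge2$, the instance can be one-dimensional with additive noise, so that it also satisfies Assumption 2.4.*

Thus the second term of (1) is necessary. Lowering $\beta$ lowers the floor but slows the method on other instances. The next theorem resolves this trade-off.

**Theorem 3.2.** *Let $K=1$ and $N\ge\rho$. Under Assumptions 2.1–2.3, the round complexity of AdaMasFL is $\Theta(M(H+\rho))$.*

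In particular, adding clients beyond $N=\sigma/\epsilon$ gains at most a constant factor.

## 4. Symmetrization by Control Variates

### 4.1. Mechanism

The dice require the noise law to change abruptly between neighboring iterates. Under Assumption 2.4, the difference in (2) is within $2L\gamma H$ of a symmetric vector
$$w_i(\theta)=\nabla F(\theta;\xi)-\nabla F(\theta;\xi'),$$
where $\theta$ is a recent model and $\xi,\xi'\sim\mathcal D_i$ are independent. The average over clients of $\mathbb E\,u(q+w_i(\theta))$ is a subgradient of
$$\Phi_\theta(q)=\frac1N\sum_i\mathbb E\big[\|q+w_i(\theta)\|-\|w_i(\theta)\|\big]. \tag{4}$$

Each summand is half the energy distance between the noise law and its translate by $q$. We use $\Phi$ as a kinetic energy.

Symmetry alone would not suffice: for a scalar $w=\pm\sigma$, expression (4) vanishes on all of $[-\sigma,\sigma]$. A difference of independent copies also has a nonnegative characteristic function. This gives $\Phi_\theta(q)\gtrsim\|q\|^2/(\|q\|+\sigma)$ without any density assumption.

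### 4.2. Theoretical Analysis

**Theorem 4.1.** *Suppose Assumptions 2.1–2.4 hold, $K=1$, $\beta H\le1$ and $\beta^2T\ge1$. For any $S\le N$, define*
$$\delta=L\gamma\Big(H+\frac NS\Big)+\frac\sigma{\sqrt S},\qquad A=\frac\Delta{\gamma T}+\delta,\qquad \ell=\log\Big(e+\frac\sigma\delta\Big).$$
*Then*
$$\mathcal G_T\lesssim \ell A+\sqrt{\ell A\Big(\frac{L\gamma}\beta+\beta\sigma\Big)}.$$

The proof is in Appendix C. The usual analysis adds $L\gamma/\beta$ and $\beta\sigma$ to the error. Here they enter only through a geometric mean with $A$.

Consequently, at any fixed $\beta\le1/H$, the error can be made arbitrarily small with one local step. By Theorem 3.1, it stays bounded away from zero with two local steps, for all large $N$ and $T$.

Call the local steps *short* if $\eta K\le\frac18\min\{\gamma,\epsilon/L\}$. Appendix D proves the resulting complexities.

**Theorem 4.2.** *Under Assumptions 2.1–2.4, the following hold.*

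1. *For $K=1$ and every $N$, the round complexity is $\Omega\big(M(H+H^{1/3}\rho^{2/3})\big)$.*
2. *For $K=1$ and $N\ge C\rho^{8/3}\log^2(2+\rho)$, it is $O\big(M(H+H^{1/3}\rho^{2/3})\log^2(2+\rho)\big)$.*
3. *For $K\ge2$ and $N\ge\rho$, every tuning with short local steps needs $\Omega(M\rho)$ rounds.*

The improved exponent needs no problem constants. Substitution in Theorem 4.1 gives the following.

**Corollary 4.3.** *Under Assumptions 2.1–2.4, take $K=1$, $\beta=T^{-1/4}$ and $\gamma=T^{-1/2}$. If $S=N\ge T\ge H^4$, then*
$$\mathcal G_T=\widetilde O\left(\frac{\sqrt{(L+\sigma)(\Delta+LH+\sigma)}}{T^{3/8}}+\frac{\Delta+LH+\sigma}{\sqrt T}\right).$$

## 5. Comparisons with Existing Results

Table 1 lists bounds for AdaMasFL with many clients and fixed $L,\Delta,\sigma$.

**Table 1.** Rounds needed for $\mathcal G_T\le\epsilon$.

| Result | Local steps | Sample smoothness | Rounds |
|---|---|---|---|
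| Yan et al. (2025a), fixed delays | any | no | $O(\epsilon^{-3})$ |
| Theorem 3.2 | $K=1$ | no | $\Theta(H\epsilon^{-2}+\epsilon^{-3})$ |
| Theorem 4.2 | $K=1$ | yes | $\widetilde\Theta(H\epsilon^{-2}+H^{1/3}\epsilon^{-8/3})$ |
| Theorem 4.2 | $K\ge2$, short | yes | $\Omega(\epsilon^{-3})$ |

The comparison table of Pan et al. (2026) lists $O(\epsilon^{-8/3})$ for AdaMasFL. That figure does not follow from the published bound, because of (1). Theorem 3.2 rules it out for $K=1$ under Assumptions 2.1–2.3. Our exponent $8/3$ requires Assumption 2.4 and different stepsizes.

## 6. Conclusions

With one local step and many clients, the round complexity of AdaMasFL has exponent $3$ in general and $8/3$ for smooth sample losses. The difference comes from the symmetry that its control variates create. These results concern AdaMasFL itself, and other methods can use fewer rounds. We leave open the logarithmic gap, the optimal complexity with long local steps, and the complexity for intermediate $N$ under sample smoothness.

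## A. Technical Lemmas

We repeatedly use $\|\theta^{t+1}-\theta^t\|\le\gamma$ and
$$\|u(x)-u(w)\|\le2\min\{1,\|x-w\|/\|w\|\}. \tag{5}$$
A minimum of this form is defined to be $1$ when $w=0$.

**Lemma A.1 (Energy distance).** *Let Assumptions 2.2 and 2.4 hold, and let $w=w_i(\theta)$ for a uniform index $i$. Write $a=\|q\|$ and $\Phi=\Phi_\theta(q)$. Then:*

1. *$0\le\Phi\le a$ and $|\Phi_\theta(q)-\Phi_{\theta'}(q)|\le4L\|\theta-\theta'\|$.*
2. *$a\lesssim\Phi+\sqrt{\sigma\Phi}$.*
3. *For every $\delta>0$, $\ a\,\mathbb E\min\{1,a/\|w\|\}\lesssim\Phi\log(e+\sigma/\delta)+\delta$.*

*Proof.* By symmetry of $w$,
$$\Phi_\theta(x)=\mathbb E\Big[\tfrac12\|w+x\|+\tfrac12\|w-x\|-\|w\|\Big]\ge\mathbb E(\|x\|-\|w\|)_+. \tag{6}$$
Part 1 follows from (6), the triangle inequality and $\|w_i(\theta)-w_i(\theta')\|\le2L\|\theta-\theta'\|$.

By scaling and rotation invariance, $\|x\|=\int(1-\cos\langle s,x\rangle)\,\mu(ds)$, where $\mu$ is a positive multiple of $\|s\|^{-d-1}ds$. Let $\chi_i$ be the characteristic function of client $i$'s stochastic gradient. Then $w_i$ has characteristic function $|\chi_i|^2$, so
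$$\Phi_\theta(q)=\frac1N\sum_i\int|\chi_i(s)|^2\big(1-\cos\langle s,q\rangle\big)\,\mu(ds).$$
For integers $k$, we have $1-\cos ky\le k^2(1-\cos y)$. Hence $\Phi_\theta(kq)\le k^2\Phi$.

Given $R\ge a>0$, take $k=\lceil2R/a\rceil\le3R/a$. Applying (6) at $kq$ gives
$$\frac{a^2}R\,\mathbb P(\|w\|\le R)\le9\Phi. \tag{7}$$
Since $\mathbb E\|w\|^2\le2\sigma^2$, this probability is at least $1/2$ when $R\ge2\sigma$. Taking $R=\max\{a,2\sigma\}$ proves part 2.

Part 3 is immediate if $a<\delta$. Otherwise, let $J\ge0$ be minimal with $2^Ja\ge2\sigma$. Then
$$\min\{1,a/\|w\|\}\le2^{-J}+2\sum_{j=0}^J2^{-j}\mathbf 1\{\|w\|\le2^ja\}.$$
Multiply by $a$, take expectations, and apply (7) at each radius $2^ja$. Since $\mathbb P(\|w\|\le2^Ja)\ge1/2$, the result is at most $18(J+2)\Phi$. Finally, $J+2\lesssim\log(e+\sigma/\delta)$. ∎

**Lemma A.2 (Broadcast recursion).** *Let $K=1$, and set $(\theta^t,q^t,h^t)=(\theta^0,q^0,h^0)$ for $t<0$. With $\delta$ as in Theorem 4.1, every integer $t$ satisfies*
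$$q^{t+1}-q^t=h^t-\beta q^t+b^t,\qquad\mathbb E\|b^t\|^2\lesssim\delta^2. \tag{8}$$

*Proof.* For $t<0$, take $b^t=c^0-h^0$. For $t\ge0$, substitution gives
$$b^t=c^{t+1}-h^t+(1-\beta)(v^t-c^t).$$
Condition on all client sets. The noises of distinct reports are orthogonal in $L^2$. They contribute $O(\sigma^2/N)$ to the second moment of $c^{t+1}-h^t$, and $O(\sigma^2/S)$ to that of $v^t-c^t$.

A report cached $\alpha$ rounds ago was evaluated within $\gamma(\alpha+H)$ of the current model. Cache ages have geometric tails with parameter $S/N$, so $\mathbb E\alpha^2\lesssim(N/S)^2$. The ages before round $t$ are independent of $\mathcal S_t$. Smoothness and Jensen's inequality therefore bound the remaining second moments by $O(L^2\gamma^2(H+N/S)^2)$. ∎

We use the following interpolation theorem (Taylor et al., 2017; the lower bound on $f$ is from Drori & Shamir, 2020). Suppose finitely many triples $(y_j,p_j,f_j)$ satisfy, for all $j,k$,
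$$f_j-f_k-\langle p_k,y_j-y_k\rangle\ge\frac{\|p_j-p_k\|^2}{4L}+\frac{\langle p_j-p_k,y_j-y_k\rangle}2-\frac L4\|y_j-y_k\|^2. \tag{9}$$
Then some $L$-smooth $f$ has $f(y_j)=f_j$, $\nabla f(y_j)=p_j$ and $\inf f\ge\min_j\big(f_j-\|p_j\|^2/(2L)\big)$.

**Lemma A.3 (Prescribing a trajectory).** *Let $S=N$ and $M\ge1$, and suppose $K=1$ or the local steps are short. Put $\kappa=L/1000$, and fix a delay $\tau$ and a unit vector $e_0$. Given vectors $h^0,\dots,h^{T-1}$, set $h^t=h^0$ and $\pi_t=h^0/\beta$ for $t\le0$. Define*
$$\pi_t=(1-\beta)\pi_{t-1}+h^t,$$
$$d^t=u\big(\pi_{t-2\tau}+(h^{t-\tau}-h^{t-\tau-1})-(h^{t-2\tau}-h^{t-2\tau-1})\big).$$
*Suppose that, for all indices in range,*

- *(a) $\|h^t\|^2\le L\Delta/4$ and $\|h^{t+1}-h^t\|\le\kappa\gamma$;*
- *(b) $\langle d^t,e_0\rangle\ge1/2$;*
- *(c) $\gamma\sum_{j=0}^{t-1}(\langle h^j,d^j\rangle-\kappa\gamma)\le\Delta/2$.*

*Then some noiseless instance with identical clients and delays $\min\{t,\tau\}$ satisfies Assumption 2.1 and has $\nabla f(\theta^t)=h^t$ for $t<T$.*

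*Proof.* Set $\theta^0=0$, $f_0=0$ and
$$\theta^{t+1}=\theta^t-\gamma d^t,\qquad f_{t+1}=f_t-\gamma\langle h^t,d^t\rangle+\kappa\gamma^2.$$
The affine functions $a_t(y)=f_t+\langle h^t,y-\theta^t\rangle$ satisfy
$$a_{t+1}(y)-a_t(y)=\kappa\gamma^2+\langle h^{t+1}-h^t,y-\theta^{t+1}\rangle.$$

Let $Y_t$ consist of $\theta^t$ and the points $\theta^t-k\eta d^j$, where $k<K$ and round $j$ starts from $\theta^t$. These points lie within $\frac18\min\{\gamma,\epsilon/L\}$ of $\theta^t$. Assign value $a_t(y)$ and gradient $h^t$ to each $y\in Y_t$.

Condition (9) is immediate within one set $Y_t$. For $y\in Y_t$, $y'\in Y_s$ and $n=|t-s|\ge1$, conditions (a) and (b) give
$$\|y-y'\|\ge\gamma n/4,\qquad\|h^t-h^s\|\le4\kappa\|y-y'\|,$$
$$|a_t(y)-a_s(y)|\le3\kappa\gamma^2n^2\le48\kappa\|y-y'\|^2.$$
These imply (9). By (a) and (c), the interpolant is at least $-\Delta/2-\Delta/16-\Delta/8\ge-\Delta$.

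It remains to check that the algorithm follows this trajectory. By induction, $c^{t+1}=h^{t-\tau}$ and $g^{t+1}=\beta\pi_{t-\tau}$. Hence $q^r=\pi_{r-\tau}-(h^{r-\tau}-h^{r-\tau-1})$, and every local direction in round $t$ equals $d^t$. ∎

**Lemma A.4 (Necessary tuning).** *Let $S=N$ and $M\ge M_0$, and suppose $K=1$ or the local steps are short. If $\mathcal G_T\le\epsilon$ on every noiseless instance, then $\beta T\gtrsim M$. If $K=1$, then also $T\gtrsim MH$ and $L^2\gamma^2H\lesssim\beta\epsilon^2$.*

*Proof.* **A line.** Take $h^t=2\epsilon e_0$ in Lemma A.3. Conditions (a) and (b) hold, so (c) must fail. Therefore
$$\gamma T\ge\frac\Delta{4\epsilon},\qquad\kappa\gamma<2\epsilon. \tag{10}$$

**Periodic delays.** Let $K=1$, $f(\theta)=L\theta^2/2$ on $\mathbb R$, and $\tau_i^t=t\bmod H$. For a fixed sequence of earlier signs, (2) is affine in $\theta^0$ with slope $L/\beta$. We can therefore choose an admissible $\theta^0$ for which (2) never vanishes.

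If $r$ is a multiple of $H$, then (2) equals $q^r$ for $r<t<r+H$. Thus $\theta^{r+1},\dots,\theta^{r+H}$ is an arithmetic progression with difference $\pm\gamma$. The absolute values of $m$ consecutive terms sum to at least $\gamma\lfloor m^2/4\rfloor$. Using (10) for the case $m\le1$, we obtain
$$L\gamma\min\{H,T-1\}\lesssim\epsilon.$$
For large $M_0$, (10) also gives $L\gamma(T-1)\ge M\epsilon/8$, so the minimum must be $H$. Hence $L\gamma H\lesssim\epsilon$ and $T\gtrsim MH$.

**A helix.** Use $\tau=H-1$ if $K=1$. If $K\ge2$, use $\tau=0$ and replace $H$ by $1$. In both cases, $L\gamma H\lesssim\epsilon$. Set
$$G=C_1\epsilon,\qquad\omega=\frac{\kappa\gamma}{3G},\qquad P=\frac G\omega,$$
where $C_1\ge5$ is large enough that $\omega H\le1/100$. By (10), $\omega T\ge\kappa\Delta/(12G\epsilon)$, which is at least $4$ for large $M_0$.

It suffices to derive a contradiction from either of the conditions
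$$\beta\le\frac{\omega^2H}4,\qquad\beta T\le\frac{\kappa\Delta}{24G^2}. \tag{11}$$
Each of them implies $\beta\le\omega$.

Work in $\mathbb R\times\mathbb C$, with $e_0=(1,0)$. Let $\varphi_t=0$ for $t\le0$, and let $\varphi_t-\varphi_{t-1}=\min\{\omega,\omega^2t\}$ for $t\ge1$. Prescribe
$$\pi_t=P(1,e^{\mathrm i\varphi_t}),\qquad h^t=\pi_t-(1-\beta)\pi_{t-1}.$$
The first and second differences of $\pi_t$ have norms at most $P\omega$ and $2P\omega^2$. With (5), this gives
$$\|h^t\|\le3G,\qquad\|h^{t+1}-h^t\|\le3G\omega=\kappa\gamma,\qquad\|d^t-u(\pi_{t-2\tau})\|\le9\omega^2.$$
Conditions (a) and (b) follow for large $M_0$.

For $t\ge1/\omega+2H$,
$$\langle\pi_t-\pi_{t-1},\pi_{t-2\tau}\rangle=-2P^2\sin\frac\omega2\,\sin\frac{(4\tau-1)\omega}2\le P^2\omega^2(2-H).$$
Since $\|\pi_t\|=\sqrt2P$ and $\kappa\gamma=3G\omega$, it follows that
$$\langle h^t,d^t\rangle-\kappa\gamma\le\frac{2\beta G}\omega-\frac{G\omega H}2.$$
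Under either condition in (11), these rounds contribute at most $\Delta/4$ to (c). There are at most $2/\omega$ earlier rounds, which contribute at most $18G^2/\kappa\le\Delta/4$.

Lemma A.3 therefore applies. For $t\ge1/\omega$, we have $\|h^t\|\ge P\sin\omega\ge G/2$. Thus $\mathcal G_T\ge G/4>\epsilon$, a contradiction. ∎

## B. Proofs of Theorems 3.1 and 3.2

For $0<G\le\sqrt{L\Delta}$, define a *ramp* $\phi_G:\mathbb R\to\mathbb R$ through its derivative. The derivative equals $G$ on $[-\Delta/(2G),\infty)$. To the left, it falls linearly to zero over a length $G/L$ and then stays zero. The ramp is $L$-smooth, and $\phi_G(0)-\inf\phi_G\le\Delta$.

All ramp instances start at the origin and have no delays. A subscript $0$ denotes the ramp coordinate.

### B.1. Proof of Theorem 3.1

Take $G=\min\{c_1\beta\sigma,\sqrt{L\Delta}\}$ for a small $c_1$, and $f_i(\theta)=\phi_G(\theta_0)$. Write the ramp coordinate of $g_i^{t,k}/\beta$ as
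$$(\text{fresh noise})-(\text{noise in }\tilde c_i^t)+R_i^{t,k}.$$
The remainder $R_i^{t,k}$ is $q_0^t$ plus a difference of two numbers in $[0,G]$. Unrolling the momentum and using orthogonality of the noises gives, for $t\ge1$,
$$\mathbb E|R_i^{t,k}|\le R_t:=\frac{2G}\beta+\frac{2\sigma}{\sqrt{NK\beta}}+\frac{(1-\beta)^t\sigma}{\beta\sqrt{NK}}.$$
We construct noise for which
$$\mathbb E\,d_0^t\le-\frac1{10}+\frac{16R_t}\sigma\qquad(t\ge2). \tag{12}$$

**The case $K\ge2$.** On $\mathbb R$, let $F(\theta;Z)=\phi_G(\theta)+\sigma(Z-1)\theta$, where $Z$ is exponential with mean one. If $\bar Z$ is the mean of the previous $K$ samples, then
$$\mathbb P(Z<\bar Z)=1-(1+1/K)^{-K}\ge5/9.$$
Both $\bar Z$ and $R_i^{t,k}$ are determined before $Z$ is drawn, and the density of $Z$ is at most one. The remainder therefore changes the probability of a negative direction by at most $R_t/\sigma$. This proves (12).

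**The case $K=1$.** Use coordinates $0,\dots,T$. We define the noise inductively on the finite set $\Omega_t$ of possible values of $\theta^t$.

There is no noise at the origin, so $\Omega_1=\{-\gamma e_0\}$. On $\Omega_t$ with $t\ge1$, the noise is $\frac\sigma4(Z-5)e_0$. Here $Z$ is a roll of die number $t\bmod3$ in (3), with the dice numbered $0,1,2$. Client $1$ also adds $\pm\iota e_t$, with a fair sign and a small $\iota>0$. The variance is at most $26\sigma^2/48+\iota^2\le\sigma^2$.

Only client $1$ moves coordinate $t$ in round $t$. Hence the last nonzero coordinate of every point in $\Omega_{t+1}$ is $t$. The sets $\Omega_t$ are disjoint, so the definition is consistent.

Call this noise $n(y,\xi)$, and realize it by
$$F(\theta;\xi)=\phi_G(\theta_0)+\sum_{y\in\bigcup_{t<T}\Omega_t}\Big(1-\frac{\|\theta-y\|}{r_0}\Big)_+^2\langle n(y,\xi),\theta-y\rangle,$$
with $r_0$ small enough that the supports are disjoint. At distance $sr_0\le r_0$ from $y$, the gradient of the summand is a symmetric matrix applied to $n(y,\xi)$. Its eigenvalues $(1-s)^2$ and $(1-s)(1-3s)$ lie in $[-1,1]$ and equal $1$ at $s=0$. Thus Assumption 2.2 holds everywhere.

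For $t\ge2$, the new roll differs from the previous roll by at least one, and it is smaller with probability $5/9$. The other coordinates of (2) have norm at most $3\iota/\beta$. If $\iota$ is small and $|R_i^{t,0}|\le\sigma/8$, the ramp coordinate of $u(x_i^t)$ is therefore within $1/100$ of the sign of the difference of rolls. Markov's inequality proves (12).

**Conclusion.** Sum (12), using $NK\beta\ge C$ and $\beta^{-3/2}\le T$. For small $c_1$ and large $C$, we get $\mathbb E\theta_0^t\ge\gamma t/20$ whenever $t\ge T/2$. Since $\theta_0^t\le\gamma t$, it follows that $\mathbb P(\theta_0^t>0)\ge1/20$. On this event $\|h^t\|=G$, so $\mathcal G_T\gtrsim G$. ∎

### B.2. Proof of Theorem 3.2

**Lower bound.** Lemma A.4 gives $T\gtrsim MH$ and $T\gtrsim M/\beta$. Suppose $\beta>C_2/\rho$ for a large constant $C_2$. Then $N\beta\ge C_2$ and $\beta^2T\gtrsim\beta M\ge C_2$. Theorem 3.1 gives an instance with
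$$\mathcal G_T\ge c\epsilon\min\{C_2,\sqrt M\}>\epsilon.$$
Hence $\beta\le C_2/\rho$, and $T\gtrsim M\rho$.

**Upper bound.** We use the standard normalized-momentum argument. For $S=N$,
$$g^r=(1-\beta)^rc^0+\sum_{j=1}^r\beta(1-\beta)^{r-j}c^j.$$
With $r=t-\tau_i^t$, smoothness and orthogonality of the noises give
$$\mathbb E\|g_i^{t,0}-h^t\|\lesssim L\gamma(H+\beta^{-1})+\beta\sigma+\frac\sigma{\sqrt N}\big(\sqrt\beta+(1-\beta)^r\big).$$
Combine $\langle h,u(x)\rangle\ge\|h\|-2\|x-h\|$ with
$$f(\theta^{t+1})\le f(\theta^t)-\gamma\langle h^t,d^t\rangle+L\gamma^2/2. \tag{13}$$
Summation yields
$$\mathcal G_T\lesssim\frac\Delta{\gamma T}+\Big(L\gamma+\frac\sigma T\Big)(H+\beta^{-1})+\beta\sigma+\sigma\sqrt{\beta/N}.$$
Choose $\beta=c/\rho$, $\gamma=c\epsilon/(L(H+\beta^{-1}))$ and $T=\lceil M(H+\beta^{-1})/c^2\rceil$. Since $N,M\ge\rho$, the bound is $O(\sqrt c\,\epsilon)$. Take $c$ small. ∎

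## C. Proof of Theorem 4.1

Use the negative-index convention of Lemma A.2. Define $\Lambda=L\gamma/\beta$, $E_t=\mathbb E\Phi_{\theta^t}(q^t)$, $\Delta_T=\mathbb Ef(\theta^T)-\inf f$, and
$$Q=\frac\beta T\sum_{t=0}^{T-1}E_{t-H},\qquad U^2=\frac1T\sum_{t=0}^{T-1}\mathbb E\|q^{t+1}-q^t\|^2,\qquad W_t=\sum_{j=t-2H}^{t}\|q^{j+1}-q^j\|.$$
Then $\frac1T\sum_t\mathbb EW_t\le3HU$.

We also need a bound for the initial terms. Since $\|h^0\|^2\le2L\Delta$ and $\beta^2T\ge1$,
$$\frac{\|h^0\|+\mathbb E\|q^0\|}T\lesssim\frac{\sqrt{L\Delta}+\delta}{\beta T}\le\sqrt{\frac\Delta{\gamma T}\,L\gamma}+\delta\lesssim A. \tag{14}$$

For $t\ge1$, put
$$w_i^t=\nabla F(\theta^{t-H};\xi_i^{t,0})-\nabla F(\theta^{t-H};\xi_i^{t-1,0}).$$
The two samples are independent of $\mathcal S_t$ and of $(\theta^j,q^j)_{j\le t-H}$. Given these variables, the vectors $w_i^t$ are independent across clients and distributed as $w_i(\theta^{t-H})$. By Assumption 2.4,
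$$\|x_i^t-q^{t-\tau_i^t}-w_i^t\|\le2L\gamma H. \tag{15}$$

### C.1. Analysis of the Energy

Fix $i$ and $t\ge1$. Abbreviate $x=x_i^t$, $w=w_i^t$, $r=t-\tau_i^t$ and $z=h^t-\beta q^{t-H}$.

The convex function $\psi(s)=\|x+(s-r)z\|$ has subgradient $\langle z,u(x)\rangle$ at $s=r$. Since $t-H\le r$,
$$\langle z,u(x)\rangle\ge\frac{\psi(t-H)-\psi(t-2H)}H.$$
For $t-2H\le j<t$, recursion (8) gives
$$\|q^{j+1}-q^j-z\|\le2L\gamma H+\beta W_t+\|b^j\|.$$
Sum these errors to compare $\psi(j)$ with $\|q^j+w\|$, and use (15). We obtain
$$\langle z,u(x)\rangle\ge\frac{\|q^{t-H}+w\|-\|q^{t-2H}+w\|}H-C\Big(L\gamma H+\beta W_t+\frac1H\sum_{j=t-2H}^{t-1}\|b^j\|\Big).$$
Moreover,
$$\langle q^{t-H},u(x)\rangle\ge\|x\|-\|x-q^{t-H}\|\ge\|q^{t-H}+w\|-\|w\|-2W_t-4L\gamma H.$$

Add $\beta$ times the second inequality to the first. Then take expectations and average over $i$, noting that $\mathcal S_t$ is independent of $h^t$ and the vectors $x_i^t$. Lemma A.1(1) lets us replace $\theta^{t-H}$ by $\theta^{t-2H}$ in the energy of $q^{t-2H}$. Thus
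$$\mathbb E\langle h^t,d^t\rangle\ge\beta E_{t-H}+\frac{E_{t-H}-E_{t-2H}}H-C(\delta+\beta\,\mathbb EW_t).$$

For $t=0$, the same inequality holds with the additional loss $\|h^0\|+\beta E_0$. The middle terms telescope to at least $-E_0\ge-\mathbb E\|q^0\|$. Summing (13) and applying (14) gives
$$Q+\frac{\Delta_T}{\gamma T}\lesssim A+\beta HU. \tag{16}$$

### C.2. Analysis of the Speed

For $t\ge1$, let $a=\|q^{t-H}\|$ and $D=W_t+2L\gamma H$. By (15), $\|x_i^t-w_i^t\|\le a+D$. Considering the cases $D\le a$ and $D>a$ shows that
$$a\min\{1,(a+D)/\|w\|\}\le2a\min\{1,a/\|w\|\}+D.$$
Hence (5) implies
$$a\|d^t\|\le a\Big\|\frac1S\sum_{i\in\mathcal S_t}u(w_i^t)\Big\|+\frac{4a}S\sum_{i\in\mathcal S_t}\min\Big\{1,\frac a{\|w_i^t\|}\Big\}+2D.$$

The vectors $u(w_i^t)$ are conditionally independent and centered. The first term therefore has conditional mean at most $a/\sqrt S$. By Lemma A.1(2), this is $O(\Phi_{\theta^{t-H}}(q^{t-H})+\sigma/S)$. Lemma A.1(3) handles the second term. Since $\|q^{t+1}\|\le a+W_t$,
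$$\mathbb E\big[\|d^t\|\|q^{t+1}\|\big]\lesssim\ell E_{t-H}+\delta+\mathbb EW_t.$$
For $t=0$, use $\|d^0\|\|q^1\|\le\|q^0\|+W_0$ and (14). Altogether,
$$\frac\beta T\sum_{t=0}^{T-1}\mathbb E\big[\|d^t\|\|q^{t+1}\|\big]\lesssim\ell Q+A+\beta HU. \tag{17}$$

### C.3. Analysis of the Momentum Increments

Define
$$V_t=\langle h^t,q^t\rangle-\frac\beta2\|q^t\|^2=\frac{\|h^t\|^2-\|h^t-\beta q^t\|^2}{2\beta}.$$
With $m=q^{t+1}-q^t$, recursion (8) gives
$$\begin{aligned}V_{t+1}-V_t&=\langle h^{t+1}-h^t,q^{t+1}\rangle+\langle m-b^t,m\rangle-\tfrac\beta2\|m\|^2\\&\ge\tfrac14\|m\|^2-\|b^t\|^2-L\gamma\|d^t\|\|q^{t+1}\|.\end{aligned}$$
Also, $\mathbb EV_T\le L\Delta_T/\beta$ and $\mathbb EV_0\ge-\sigma^2/(2\beta N)$. Sum over $t$ and use (16), (17) and $\beta T\ge1$:
$$U^2\lesssim\delta^2+\ell\Lambda(A+\beta HU).$$
Since $\Lambda\beta H=L\gamma H\le\delta$, solving this quadratic inequality yields
$$U\lesssim\ell\delta+\sqrt{\ell\Lambda A}. \tag{18}$$

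### C.4. Combination

We have $\beta H\le1$ and $\beta^2H^2\Lambda\le\delta\le A$. Hence (18) gives $\beta HU\lesssim\ell A$, and (16) gives $Q\lesssim\ell A$. By (8),
$$\|h^t\|\le\|q^{t+1}-q^t\|+\|b^t\|+\beta W_t+\beta\|q^{t-H}\|.$$
Average over $t$, and apply Lemma A.1(2) and Jensen's inequality:
$$\mathcal G_T\lesssim U+\delta+Q+\sqrt{\beta\sigma Q}\lesssim\ell A+\sqrt{\ell A(\Lambda+\beta\sigma)}.\qquad∎$$

## D. Proof of Theorem 4.2

**Part 1.** Let $G=3\epsilon$. On $\mathbb R\times\mathbb R^3$, take
$$F(\theta;\xi)=\phi_G(\theta_0)+\langle\xi,\theta_\perp\rangle,$$
where $\xi$ is uniform on the sphere of radius $\sigma$ in $\mathbb R^3$. This instance satisfies Assumption 2.4.

The ramp coordinate of (2) has magnitude at most $2G/\beta$. Its other coordinates equal $y+\xi$, where $y$ is determined before the fresh sample $\xi$ is drawn. Newton's shell theorem gives
$$\mathbb E_\xi\|y+\xi\|^{-1}=1/\max\{\|y\|,\sigma\}\le1/\sigma.$$
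Thus $\mathbb E|d_0^t|\le2G/(\beta\sigma)$.

Suppose $T\le\beta\sigma\Delta/(8\gamma G^2)$. Then the expected total travel in the ramp coordinate is at most $\Delta/(4G)$. With probability at least $1/2$, every iterate has gradient norm $G$, so $\mathcal G_T>\epsilon$. Every successful tuning therefore satisfies
$$T\gtrsim\frac{\beta\sigma\Delta}{\gamma\epsilon^2}\gtrsim M\rho\sqrt{\beta H},$$
where the last step uses $L^2\gamma^2H\lesssim\beta\epsilon^2$ from Lemma A.4.

Multiply the square of this inequality by $T\gtrsim M/\beta$. The result is $T^3\gtrsim M^3\rho^2H$. Together with $T\gtrsim MH$, this proves part 1.

**Part 2.** If $H\ge\rho$, apply Theorem 3.2. Otherwise, let $\lambda=(\rho/H)^{1/3}\ge1$ and $\nu=c/\log(2+\rho)$. Choose
$$\beta=\frac1{H\lambda^2},\qquad\gamma=\frac{\nu\epsilon}{LH\lambda},\qquad T=\Big\lceil\frac{MH\lambda^2}{\nu^2}\Big\rceil.$$
Then $\beta H\le1$ and $\beta^2T\ge\beta M\ge\beta\rho=\lambda\ge1$. The hypothesis on $N$, with $C=c^{-2}$, gives $N\ge(\rho\lambda/\nu)^2$. Consequently,
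$$A\lesssim\frac{\nu\epsilon}\lambda,\qquad\frac{L\gamma}\beta+\beta\sigma\le2\lambda\epsilon,\qquad\ell\le\log\Big(e+\frac{\rho\lambda}\nu\Big).$$
Theorem 4.1 gives $\mathcal G_T\lesssim\epsilon(\ell\nu+\sqrt{\ell\nu})$. As $c\to0$, the product $\ell\nu$ tends to zero uniformly in $\rho$ and $H$. So $\mathcal G_T\le\epsilon$ for a small absolute $c$. Since $H\lambda^2=H^{1/3}\rho^{2/3}$, part 2 follows.

**Part 3.** Repeat the lower-bound argument of Appendix B.2, omitting the bound $T\gtrsim MH$. Lemma A.4 gives $T\gtrsim M/\beta$ because the local steps are short. Theorem 3.1 then forces $\beta\lesssim1/\rho$. For $K\ge2$, all instances in this argument are noiseless or have additive noise, so they satisfy Assumption 2.4. Hence $T\gtrsim M\rho$. ∎
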